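# Sharp Thresholds for Soft Recovery Through $\ell_{1,2}$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With too few measurements for exact recovery, $\ell_{1,2}$-minimization may still approximate the directions of the columns of a column-sparse matrix. Flinth called this *soft recovery* and gave a sufficient number of Gaussian measurements for it. We prove matching necessary and sufficient conditions. For long columns, the threshold has a closed form which is valid for all sparsities and column magnitudes. For short columns, we compute the probability that any prescribed column is recovered, with a non-asymptotic error bound. We also show that the known dual certificate misses the threshold.

## 1 Introduction

Compressed sensing describes accurately how many random measurements a convex program needs in order to return a structured signal exactly. This paper concerns the individual parts of the signal when fewer measurements are available. The signals are column-sparse matrices, which arise for instance when blind deconvolution is lifted to a linear problem.

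### 1.1 $\ell_{1,2}$-Minimization and Soft Recovery

Let $Z_0\in\mathbb R^{k,n}$ have columns $z_jh_j$, where $z_j\ge0$ and the $h_j$ are unit vectors. Put $S=\{j:z_j>0\}$ and $s=|S|$. We write $Z_j$ for the columns of a matrix, $|\cdot|$ for their Euclidean norm, and $\omega$ for the angle between two vectors. Given a linear map $\mathcal A:\mathbb R^{k,n}\to\mathbb R^m$, consider
$$\min\ \|Z\|_{1,2}=\sum_j|Z_j|\quad\text{subject to}\quad \mathcal A(Z)=\mathcal A(Z_0).\tag{$\mathcal P_{1,2}$}$$

The main theorem of Flinth [7, Theorem 3.1] bounds the angular error of column $i$ by $\alpha$, provided that some $V\in\operatorname{ran}\mathcal A^*$ satisfies
$$\sum_jz_j\langle h_j,V_j\rangle\ge\sum_jz_j,\quad |V_j|<1\ (j\ne i),\quad \omega(V_i,h_i)\le\tfrac\alpha2,\quad |V_i|\cos\tfrac\alpha2\le1.\tag{1}$$
Proposition 3.4 of [7] converts this into a sufficient number of Gaussian measurements. That leaves open how many are really needed.

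We answer this question for Gaussian $\mathcal A$. The answer is simplest when $k\gg\log n$. Column $i$ is then recovered to angle $\alpha$ above, and not below,
$$m=k\,s_\zeta\Big(2-\frac{s_\zeta}n\Big),\qquad s_\zeta=\sum_j\Big(1-\frac{\zeta}{\sqrt{\zeta^2+z_j^2}}\Big),\qquad \zeta=z_i\tan\alpha.\tag{2}$$
If the non-zero columns have equal norms, soft recovery thus costs as much as exact recovery at sparsity $s(1-\sin\alpha)$. In the same situation, the certificate (1) saves only a vanishing fraction of the measurements as $s\to\infty$. For short columns, the recovery probability changes gradually with $m$, and we determine its profile.

### 1.2 Related Work

The certificate (1) was extended to atomic norms in [8]. Unlike our results, both certificates apply to arbitrary measurement maps. The Gaussian threshold for exact recovery is known from [2, 5, 15]. Its long-column limit $ks(2-s/n)$ is the case $\zeta\to0$ of (2).

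Our fixed point equations are the block version of the state evolution of [3, 6]; see also [5]. The auxiliary program in Section 2.1 comes from Gordon's inequality [10] and the convex Gaussian min-max theorem [16]. These methods give risks and empirical distributions for the Lasso [13] and for $\ell_1$-interpolation [11], and recently the risk of a multivariate group Lasso [9]. Such results average over coordinates and assume proportional dimensions. Bellec and Zhang [4] prove asymptotic normality of de-biased penalized estimators in most directions, when the ratio of unknowns to measurements is bounded. We treat every prescribed column of the constrained program, and allow $m\ll kn$.

To pass between the two programs we use a localized form of the conic Crofton and Steiner formulas [2, 12]. It follows from a Jacobian computation of the kind found in [1]. We prove it in full, but use it only as a tool and claim no priority for it.

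### 1.3 Outline

Section 2 introduces the auxiliary program and the threshold curve. Section 3 states and proves the main results, and ends with a bound on the magnitudes of the column errors. The Appendix contains the proofs of the technical lemmas.

## 2 Preliminaries

Throughout, $k\ge2$, $N=kn$, $1\le m<N$, $Z_0\ne0$ and $0<\alpha\le\pi/2$. The map $\mathcal A$, the matrix $G\in\mathbb R^{k,n}$ and the vector $g\in\mathbb R^k$ have independent standard normal entries. The Frobenius norm is $\|\cdot\|$, the distribution function of $\chi^2_d$ is $F_d$ (with $F_0=1$), and $c,C$ are positive absolute constants. The set of columns *softly recovered* by $Z$ is
$$\mathcal R(Z)=\{j\in S: Z_j\neq0,\ \omega(Z_j,h_j)\le\alpha\}.$$
Let $\partial_0$ be the subdifferential of $\|\cdot\|_{1,2}$ at $Z_0$. The benchmark for exact recovery is
$$m^*=\min_{\tau\ge0}\Phi(\tau),\qquad\Phi(\tau)=\mathbb E\operatorname{dist}^2(G,\tau\partial_0)=s(k+\tau^2)+(n-s)\,\mathbb E(|g|-\tau)_+^2 .$$

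For parameters $\sigma,\tau>0$, put
$$y=Z_0/\sigma,\qquad Y=y+G,\qquad Q_j=\min(1,\tau/|Y_j|)\,Y_j,\qquad W=G-Q.$$
Then $Y-Q=y+W$ is the columnwise soft thresholding of $Y$. Column $j$ is *active* if $|Y_j|>\tau$. The Jacobian $K_j$ of $Y_j\mapsto Q_j$ equals $(\tau/|Y_j|)\Pi_{Y_j^\perp}$ for active columns and $I$ otherwise.

### 2.1 An Auxiliary Program

For $a>0$, consider
$$\min\|Z\|_{1,2}\quad\text{subject to}\quad a\|Z-Z_0\|\le\langle G,Z-Z_0\rangle.\tag{$\mathcal P_a$}$$

**Lemma 2.1.** *Almost surely, $\mathcal P_{1,2}$ has a unique solution $\widehat Z=\widehat Z^{(m)}\ne0$, and $\mathcal P_a$ has a unique solution $\widetilde Z$. Moreover:*

1. *$\mathbb P(\widetilde Z=0)\le e^{-a^2/2}$.*
2. *If $\widetilde Z=Z_0$, then $\operatorname{dist}(G,\tau\partial_0)\le a$ for some $\tau\in[0,\|G\|]$.*
3. *If $\widetilde Z\notin\{0,Z_0\}$, there are parameters $\tilde\sigma>0$ and $\tilde\tau\in(0,\|G\|]$ at which*
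$$\widetilde Z=\tilde\sigma(Y-Q),\qquad \|W\|^2=a^2,\qquad\langle W,Q\rangle=0.\tag{3}$$

The two solutions are related through the weights
$$q_m(a)=\frac{a^{m-1}e^{-a^2/2}}{2^{(m+1)/2}\,\Gamma(\frac{m+1}2)}=\tfrac12\big(F_{m-1}(a^2)-F_{m+1}(a^2)\big).$$
For $p\in[0,1]^N$, let $\pi(p)$ be the probability that independent Bernoulli variables with means $p_l$ sum to $m+1$. Put $\Sigma^2(p)=\sum_lp_l(1-p_l)$. In case 3 of Lemma 2.1, let $p(G)$ list the eigenvalues of the matrices $I-K_j$ at $(\tilde\sigma,\tilde\tau)$, and let $\beta(G)$ count the columns with $|Y_j|=\tilde\tau$.

**Lemma 2.2.** *For every Borel set $\mathcal E$ containing neither $0$ nor $Z_0$,*
$$\mathbb P(\widetilde Z\in\mathcal E)=\sum_{l=1}^{N-1}q_l(a)\,\mathbb P(\widehat Z^{(l)}\in\mathcal E),\tag{4}$$
$$\Big|q_m(a)\mathbb P(\widehat Z\in\mathcal E)-\mathbb E\big[\pi(p(G));\widetilde Z\in\mathcal E\big]\Big|\le\mathbb E\Big[\min\Big(1,\frac{C(1+k\beta(G))}{\Sigma^2(p(G))}\Big);\widetilde Z\notin\{0,Z_0\}\Big].\tag{5}$$
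*Furthermore, $|\pi(p)-\pi(p')|\le C\|p-p'\|_1/\Sigma^2(p)$ for all $p,p'$.*

Both lemmas are proved in the Appendix. The Stirling bound $\Gamma(x+\frac12)\le\sqrt{2\pi}\,x^xe^{-x}$ gives $q_m(\sqrt m)\ge1/(4\sqrt m)$. Hence, for $a=\sqrt m$ and $\mathcal E$ as above,
$$\mathbb P(\widehat Z\in\mathcal E)\le4\sqrt m\;\mathbb P(\widetilde Z\in\mathcal E).\tag{6}$$

### 2.2 The Threshold Curve

We now study (3) in expectation. Define the following functions of $(\sigma,\tau)$:
$$R=\mathbb E\|W\|^2,\quad D=\mathbb E\langle G,W\rangle,\quad P=\mathbb E\|Q\|^2=N-2D+R,\quad L=\mathbb E\langle G,Q\rangle=N-D.$$
Let $\nu_G$ be the number of active columns, and put
$$A_G=\sum_j\langle y_j,K_jy_j\rangle,\qquad B_G=\sum_{j\text{ inactive}}\langle y_j,Y_j\rangle.$$
Their means are $\nu,A,B$. We also write $\Lambda=\partial_\tau L$. A subscript $j$ denotes the contribution of column $j$.

Put $x=\log(1/\sigma)$. Since $K_j(Y_j-Q_j)=0$, we have $\partial_xQ_j=K_jy_j=-K_jW_j$. Thus, almost everywhere,
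$$\frac{\partial(\frac12\|W\|^2,\ \frac12\|Q\|^2)}{\partial(x,\ \log\tau)}=\begin{pmatrix}A_G&-B_G-\langle W,Q\rangle\\ B_G&\tau^2\nu_G\end{pmatrix}.\tag{7}$$
By dominated convergence, $P$ and $L$ are continuously differentiable, with
$$\partial_xP=2B,\qquad\partial_xL=B-A,\qquad\partial_\tau P=2\tau\nu,\qquad\tau\Lambda=\tau^2\nu+B+L-P.\tag{8}$$
Gaussian integration by parts gives
$$L_j=\mathbb E\operatorname{tr}K_j=k(1-\nu_j)+(k-1)\tau\,\mathbb E\big[|Y_j|^{-1};|Y_j|>\tau\big].\tag{9}$$
The next lemma is also proved in the Appendix.

**Lemma 2.3.** *The following hold for all $\sigma,\tau>0$.*

1. *$\nu_j\le D_j\le k\nu_j$ and $0\le B_j\le A_j\le\min(R_j,|y_j|^2)$. Moreover $B>0$.*
2. *$0\le-\partial_\tau\nu_j\le\Lambda_j\le(\tau+\sqrt k)\nu_j$.*
3. *If $L-P\le P/10$, then $\Lambda\le1.9\,\tau\nu$.*

In particular, $P$ increases in both $x$ and $\tau$, whereas $L$ decreases in $x$ and increases in $\tau$.

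**Proposition 2.4.** *For every $\sigma>0$ there is exactly one $\tau(\sigma)>0$ with $R=D$. Call the common value $M(\sigma)$.*

1. *As $\sigma$ runs through $(0,\infty)$, $M(\sigma)$ decreases strictly from $m^*$ to $0$, and $\tau(\sigma)$ increases. Along this curve,*
$$\frac{dM}{dx}\ge2A,\qquad\Big|\frac{d\tau}{dx}\Big|\le\frac1{\tau\nu}\frac{dM}{dx}.\tag{10}$$
2. *Suppose that $|R-m|,|D-m|\le\delta$ at $(\tilde\sigma,\tilde\tau)$, where $\delta>0$ and $m\le N-50\delta$. If $M(\sigma)\le m-50\delta$, then $\tilde\sigma<\sigma$ and $\tilde\tau<\tau(\sigma)$. If $M(\sigma)\ge m+50\delta$, both inequalities are reversed.*

*Proof.* Fix $\sigma$ and regard $\psi=L-P=D-R$ as a function of $P$, which increases strictly with $\tau$. For small $\tau$ we have $\psi>0$, by (9) and $P\le n\tau^2$. As $\tau\to\infty$, $\psi\to-\|y\|^2<0$. Lemma 2.3 shows that
$$\psi'=\varrho-1\le-\tfrac1{20}\quad\text{whenever }\psi\le P/10,\qquad\text{where }\varrho=\frac{\Lambda}{2\tau\nu}.\tag{11}$$
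So there is exactly one zero, and it is a $C^1$ function of $\sigma$.

At the zero, $P=L=N-M$ and $\frac12\le\varrho\le0.95$. Implicit differentiation with (8) gives
$$\frac{dM}{dx}=\frac{A-B+2\varrho B}{1-\varrho}\ge2A\geq 2B>0,\qquad-2\tau\nu\frac{d\tau}{dx}=\frac{dM}{dx}+2B.$$
This proves (10) and both monotonicity claims.

Next we identify the limits. For $t\geq0$, let $tV$, with $V\in\partial_0$, be the point of $t\partial_0$ nearest to $G$. Since $Q/\tau$ is a subgradient at $y+W$ and $V$ is one at $y$, we have $\langle V,W\rangle\le\langle Q,W\rangle/\tau$. The right side has mean zero on the curve. Hence
$$M=\mathbb E\langle G,W\rangle\le\mathbb E\langle G-tV,W\rangle\le\sqrt{\Phi(t)M},$$
and $M\le m^*$. As $\sigma\to0$, $M=R\to\Phi(\tau(0+))\ge m^*$.

For a zero column, $D_j-R_j=\tau\,\mathbb E(|g|-\tau)_+>0$. Thus $\tau(\sigma)$ cannot have a finite limit as $\sigma\to\infty$. Therefore $M\le k\nu\to0$.

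For part 2, we have $|\psi|\le2\delta$ and $|P-(N-m)|\le3\delta$ at $(\tilde\sigma,\tilde\tau)$. So $\psi\le P/10$ there, and (11) applies on the whole interval between this point and the zero. That interval has length at most $40\delta$ in the variable $P$. Consequently $|M(\tilde\sigma)-m|\le43\delta$, which gives the claims on $\tilde\sigma$.

If $M(\sigma)\le m-50\delta$, then $P$ is smaller at $(\tilde\sigma,\tilde\tau)$ than at $(\sigma,\tau(\sigma))$, although $\tilde\sigma<\sigma$. This forces $\tilde\tau<\tau(\sigma)$. The other case is symmetric. ∎

**Lemma 2.5.** *If $10\le m\le N/2$ and $|R-m|,|D-m|\le m/100$, then $\sqrt k/2\le\tau\le C\sqrt{k+\log N}$.*

*Proof.* The lower bound follows from $n\tau^2\ge P\ge N/4$. Choose $\gamma=C\sqrt{k+\log N}\ge2\sqrt k$ with $\mathbb P(|g|>\gamma)\le1/N$, and suppose $\tau>2\gamma$. If $|y_j|\le\gamma$, then $D_j\le k\nu_j\le1/n$. If $|y_j|>\gamma$, then $|W_j|\ge\gamma$ whenever $|G_j|\le\gamma$, so $R_j\ge2k\ge2D_j$. Summing gives $D\le1+R/2$, a contradiction. ∎

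## 3 Main Results

We compare $\mathcal R(\widehat Z)$ with the random set
$$\mathcal B_\sigma=\big\{j\in S:\ |z_jh_j/\sigma+G_j|>\tau(\sigma),\ \ \omega(z_jh_j/\sigma+G_j,\,h_j)\le\alpha\big\}.$$
The indices belong to this set independently. Each probability $p_j(\sigma)=\mathbb P(j\in\mathcal B_\sigma)$ is a two-dimensional integral. For $0<\eta\le1$, put
$$\ell=\log(N/\eta),\qquad\kappa=\ell(k+\ell),\qquad\Delta=C(\sqrt{m\kappa}+\kappa),$$
with $C$ sufficiently large.

**Theorem 3.1 (All columns).** *Let $\sigma>0$, and let $\mathcal F$ be a family of subsets of $S$. The inequality*
$$\mathbb P(\mathcal R(\widehat Z)\in\mathcal F)\le4\sqrt m\;\mathbb P(\mathcal B_\sigma\in\mathcal F)+\eta$$
*holds in each of the following cases:*

- *(a) $M(\sigma)+\Delta\le m\le N-\Delta$, and $\mathcal F$ is closed under taking subsets;*
- *(b) $m\le M(\sigma)-\Delta$, and $\mathcal F$ is closed under taking supersets.*

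For a single column, the factor $4\sqrt m$ can be removed. The accuracy depends on
$$n_\sigma=\sum_{j\in S}\min(z_j^2/\sigma^2,\ \sigma/z_j),$$
a weighted count of the columns whose norm is comparable to $\sigma$.

**Theorem 3.2 (A single column).** *Let $m=M(\sigma)\le N/2$. For every $i\in S$,*
$$\big|\mathbb P(i\in\mathcal R(\widehat Z))-p_i(\sigma)\big|\le(k+\log N)^C\,\frac{\sqrt m}{n_\sigma}.$$

For long columns no fixed point equation is needed. Write $\mu(\zeta)=ks_\zeta(2-s_\zeta/n)$, with $s_\zeta$ as in (2).

**Theorem 3.3 (Long columns).** *Fix $\epsilon\in(0,1)$ and $\alpha_0<\pi/2$. Consider any sequence of problems with $k/\log(2n)\to\infty$, $i\in S$ and $\alpha\le\alpha_0$. With probability tending to one:*

- *(a) if $m\ge(1+\epsilon)\mu(z_i\tan\alpha)$, every column with $z_j\ge z_i$ is softly recovered;*
- *(b) if $m\le(1-\epsilon)\mu(z_i\tan\alpha)$, no column with $z_j\le z_i$ is softly recovered.*

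We make three comments before the proofs.

First, Theorem 3.1 determines how many columns of any fixed set $J\subseteq S$ are recovered. By Hoeffding's inequality, case (a) gives
$$|\mathcal R(\widehat Z)\cap J|\ge\sum_{j\in J}p_j(\sigma)-\sqrt{\tfrac12|J|\log(4\sqrt m/\eta)}$$
with probability at least $1-2\eta$. Case (b) gives the matching upper bound. The window $\Delta$ is $o(m)$ once $m\gg\kappa$. If $k$ and $m/n_\sigma$ are polylogarithmic in $N$, the error in Theorem 3.2 is $m^{-1/2}$ up to logarithmic factors.

Second, the bound of [7, Proposition 3.4] for angle $\alpha$ is never below $(s-1)(k-2)\cos^2(\alpha/2)$, as Jensen's inequality shows. In contrast,
$$\mu(z_i\tan\alpha)\le\frac{2k\,\|Z_0\|_{1,2}}{z_i\tan\alpha}.$$
At a fixed angle, a long column carrying a fixed share of the norm thus needs $O(k)$ measurements, whatever the sparsity.

Third, the certificate (1) itself loses measurements. Let $z_j=1$ on $S$, and let $V$ satisfy (1). Then $|V_i|\le\sqrt2$ and
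$$\sum_{j\in S\setminus\{i\}}|V_j-h_j|^2\le2\sum_{j\in S\setminus\{i\}}(1-\langle V_j,h_j\rangle)\le2(\sqrt2-1),$$
so $\operatorname{dist}(V,\partial_0)\le3$. Put $d_t=\operatorname{dist}(G,t\partial_0)$ and $\xi=\langle G,Z_0\rangle/\sqrt s$. Since $d_t\ge t\sqrt s-|\xi|$,
$$\|G-tV\|\ge d_t-3t\ge(1-3/\sqrt s)\,d_t-3|\xi|/\sqrt s.$$
By the kinematic formula [2], $\operatorname{ran}\mathcal A^*$ starts to meet a convex cone when $m$ reaches the mean squared distance from $G$ to that cone. As $s\to\infty$, the certificate therefore needs $1-o(1)$ times as many measurements as exact recovery. For long columns and fixed $\alpha$, the true threshold is smaller by a constant factor.

### 3.1 Locating the Auxiliary Solution

The following uniform estimate is proved in the Appendix.

**Lemma 3.4.** *With probability at least $1-e^{-4\ell}$, we have $\max_j|G_j|\le C\sqrt{k+\ell}$ and $\|G\|\le C\sqrt{N+\ell}$, and*
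$$\big|\|W\|-\sqrt R\big|\le C'\sqrt\ell,\qquad|\langle G,W\rangle-D|\le C'\big(\sqrt{\ell R}+\sqrt{\kappa(D+\ell)}\big)$$
*for all $\sigma>0$ and $0\le\tau\le C\sqrt{N+\ell}$. Here $C$ is any sufficiently large constant, and $C'$ depends only on $C$.*

We record two consequences on this event. If $a=\sqrt m$ and $\widetilde Z\notin\{0,Z_0\}$, then (3) gives $\|W\|^2=\langle G,W\rangle=m$. Hence
$$|R-m|,\ |D-m|\le\Delta/50\quad\text{at }(\tilde\sigma,\tilde\tau).\tag{12}$$
Letting $\sigma\to0$ turns $\|W\|$ into $\operatorname{dist}(G,\tau\partial_0)$ and $R$ into $\Phi(\tau)$. So, for any $a$,
$$\widetilde Z=Z_0\quad\text{implies}\quad\sqrt{m^*}\le a+C\sqrt\ell.\tag{13}$$

**Lemma 3.5.** *If $\sqrt m\le\sqrt{m^*}-C\sqrt\ell$, then $\mathbb P(\widehat Z=Z_0)\le3e^{-4\ell}$.*

*Proof.* Take $a=\sqrt m+\sqrt{8\ell}$. By (13) and Lemma 2.1, $\mathbb P(\widetilde Z\in\{0,Z_0\})\le2e^{-4\ell}$. The weights telescope, so $\sum_lq_l(a)\le1$ and $\sum_{l<m}q_l(a)\le1-F_m(a^2)\le e^{-4\ell}$. Adding measurements preserves exact recovery. Hence (4) gives
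$$1-2e^{-4\ell}\le e^{-4\ell}+\mathbb P(\widehat Z^{(m)}\ne Z_0).\qquad∎$$

*Proof of Theorem 3.1.* Take $a=\sqrt m$. Assume the event of Lemma 3.4 and $\widetilde Z\notin\{0,Z_0\}$. By (3), $j\in\mathcal R(\widetilde Z)$ exactly when $|Y_j|>\tilde\tau$ and $\omega(Y_j,h_j)\le\alpha$. Since $\alpha\le\pi/2$, these conditions persist when $\tilde\sigma$ or $\tilde\tau$ is decreased.

By (12) and Proposition 2.4, $\mathcal R(\widetilde Z)\supseteq\mathcal B_\sigma$ in case (a), and $\mathcal R(\widetilde Z)\subseteq\mathcal B_\sigma$ in case (b). In both cases, (6) gives
$$\mathbb P(\mathcal R(\widehat Z)\in\mathcal F,\ \widehat Z\ne Z_0)\le4\sqrt m\,\big(\mathbb P(\mathcal B_\sigma\in\mathcal F)+e^{-4\ell}\big).$$
In case (a), the claim is trivial if $S\in\mathcal F$, and otherwise $\widehat Z=Z_0$ does not contribute. In case (b), we add the bound of Lemma 3.5. Finally, $(4\sqrt m+3)e^{-4\ell}\le\eta$. ∎

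### 3.2 The Recovery Probability of a Single Column

By (5), $\widehat Z$ is distributed approximately as $\widetilde Z$, reweighted by $\pi(p(G))/q_m$. This weight need not be close to one. We show that it is nearly independent of each individual column of $G$.

*Proof of Theorem 3.2.* Take $a=\sqrt m$ and $\eta=1$. Put $\lambda=k+\log N$ and $\varepsilon=\sqrt m/n_\sigma$. In this proof, $X\preceq X'$ means $X\le\lambda^CX'$. We may assume $\varepsilon\le\lambda^{-C_0}$, where $C_0$ is large compared with all the implicit exponents, since otherwise the claim is trivial.

**Step 1: a box of parameters.** Let $\chi_j=|\Pi_{h_j^\perp}G_j|$. The quantity $\langle y_j,K_jy_j\rangle$ equals $|y_j|^2$ for an inactive column and $\tau|y_j|^2\chi_j^2/|Y_j|^3$ for an active one. Hence, at all parameters $(\sigma',\tau)$ with $\sigma/2\le\sigma'\le2\sigma$ and $\tau\ge\sqrt k/2$,
$$A_G\succeq\sum_{j\in S}\min(z_j^2/\sigma^2,\sigma/z_j)\,\mathbf 1\{\chi_j\ge1,\ |G_j|\le3\sqrt k\}.\tag{14}$$
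Each indicator has mean at least $1/5$, so $A\succeq n_\sigma$ there.

On the curve, $n\tau^2\ge N-M$. Thus $\tau\ge\sqrt k/2$ as long as $M\le3N/4$. In particular $m=R\ge A\succeq n_\sigma$ at $(\sigma,\tau(\sigma))$. It follows that $m^{-1/2}\preceq\varepsilon$, and that $m$ and $n_\sigma$ exceed every power of $\lambda$ that we need. Lemma 2.5 gives $\tau(\sigma)\preceq1$.

We have $\Delta\preceq\sqrt m$, and $M/k\le\nu\le M$ on the curve. By (10), the numbers $\sigma_\pm$ with $M(\sigma_\pm)=m\mp\Delta$ exist and satisfy
$$\log(\sigma_+/\sigma_-)\preceq\varepsilon,\qquad\tau(\sigma_+)-\tau(\sigma_-)\preceq m^{-1/2}.$$
Let $\mathcal Q=[\sigma_-,\sigma_+]\times[\tau(\sigma_-),\tau(\sigma_+)]$. Each point of $\mathcal Q$ can be reached from the curve by changing only $\tau$. Lemma 2.3(2) and (8) therefore give, throughout $\mathcal Q$,
$$\nu\preceq m,\qquad|R-m|+|D-m|\preceq\sqrt m.\tag{15}$$

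Furthermore,
$$|p_i(\sigma_\pm)-p_i(\sigma)|\preceq\varepsilon.\tag{16}$$
To see this, multiply the vector in the definition of $\mathcal B_{\sigma_\pm}$ by $\sigma_\pm/\sigma$. Its law is then within total variation distance $\preceq\varepsilon$ of the law at $\sigma$. The length threshold moves by $\preceq\varepsilon$, and the density of $|Y_i|$ there is $\preceq1$ by Lemma 2.3(2).

**Step 2: a good event.** We claim that there is an event $\mathcal G$, of probability at least $1-CN^{-4}$, with the following properties. Lemma 3.4 applies, $\widetilde Z\notin\{0,Z_0\}$, $(\tilde\sigma,\tilde\tau)\in\mathcal Q$, and at every point of $\mathcal Q$:

- (i) $A_G\succeq n_\sigma$ and $|\langle W,Q\rangle|\preceq\sqrt m$;
- (ii) $\nu_G\preceq m$, and the number of columns with $1\preceq|Y_j|-\tau\preceq1$ is $\succeq m$;
- (iii) for $1/N\le t\le\varepsilon$, the number of columns with $\big||Y_j|-\tau\big|\le t$ is $\preceq1+mt$.

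The claims on $\widetilde Z$ follow from Lemma 2.1, (12), (13) and Proposition 2.4. Property (i) follows from Chernoff's bound in (14), and from (15) with Lemma 3.4.

For (ii), work first at $(\sigma,\tau(\sigma))$. There $\Lambda\ge\tau\nu$ by (8), and $\Lambda_j\le3\tau\nu_j$ for every $j$. If $|y_j|\ge2\tau$, then
$$\Lambda_j=\mathbb E\big\langle G_j,\ \mathbf 1\{|Y_j|>\tau\}Y_j/|Y_j|-h_j\big\rangle\le2k/|y_j|.$$
So $\Lambda_j\le\tau\nu_j/2$ once $|y_j|$ exceeds a fixed power of $\lambda$. The remaining columns must therefore contribute at least $\nu/6$ to $\nu$.

By Lemma 2.3(2), moving the threshold by $\lambda^{-2}$ changes each $\nu_j$ by at most a constant factor. Chernoff's bound now shows that $\succeq m$ columns have $|y_j|\preceq1$ and $|Y_j|>\tau+\lambda^{-2}$, while $\preceq m$ columns have $|Y_j|>\tau-\lambda^{-2}$. For columns with $|Y_j|\preceq1$, the quantity $|Y_j|-\tau$ varies by $\preceq\varepsilon$ on $\mathcal Q$. This proves (ii).

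For (iii), use a grid of mesh $1/N$ in $(\log\sigma',\tau,t)$. Rounding to the grid widens the shell by a factor $\preceq1$. By Lemma 2.3(2) and (15), the widened shell contains $\preceq mt$ columns on average. Chernoff's bound and a union bound finish the claim.

**Step 3: resampling column $i$.** Let $G'$ be $G$ with its $i$-th column replaced by an independent copy. Suppose that $G,G'\in\mathcal G$.

Consider $\Psi_G=\frac12(\|W\|^2,\|Q\|^2)$ on $\mathcal Q$, in the coordinates $\theta=(x,\log\tau)$. The term $B_G$ cancels in the symmetric part of the Jacobian (7). By (i) and (ii), that part has diagonal entries $\succeq n_\sigma$ and off-diagonal entries of size $\preceq\sqrt m=\varepsilon n_\sigma$. Hence the Lipschitz map $\Psi_G$ is strongly monotone, and
$$|\Psi_G(\theta)-\Psi_G(\theta')|\succeq n_\sigma|\theta-\theta'|.$$

Let $\theta,\theta'$ be the parameters of the two auxiliary solutions. By (3), $\Psi_G(\theta)=\frac12(m,\|G\|^2-m)$, and likewise for $G'$. One column contributes $\preceq1$ to each of these quantities. Therefore $|\theta-\theta'|\preceq1/n_\sigma$.

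The eigenvalues of $I-K_j$ are $\mathbf 1\{|Y_j|>\tau\}$ and, with multiplicity $k-1$, $(1-\tau/|Y_j|)_+$. The second is Lipschitz in $\theta$ with constant $\preceq1$, and by (ii) it is non-zero for $\preceq m$ columns. By (iii), the first changes for $\preceq m/n_\sigma$ columns. Column $i$ contributes at most $k$. Altogether,
$$\|p(G)-p(G')\|_1\preceq m/n_\sigma.$$
Since $k\ge2$, property (ii) gives $\Sigma^2(p(G))\succeq m$. Lemma 2.2 thus yields
$$|\pi(p(G))-\pi(p(G'))|\preceq1/n_\sigma.$$

**Step 4: conclusion.** Put $w(G)=\mathbf 1_{\mathcal G}\,\pi(p(G))/q_m(\sqrt m)$, so that $0\le w\le4\sqrt m$. Step 3 gives $\mathbb E|w(G)-w(G')|\preceq\varepsilon$.

On $\mathcal G$ we have $\beta(G)\preceq1$ by (iii). By (5) and Lemma 3.5, every Borel set $\mathcal E$ satisfies
$$\big|\mathbb P(\widehat Z\in\mathcal E)-\mathbb E[w(G);\widetilde Z\in\mathcal E]\big|\preceq m^{-1/2}\preceq\varepsilon.$$
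In particular, $|\mathbb Ew-1|\preceq\varepsilon$.

On $\mathcal G$ we also have $\mathcal B_{\sigma_+}\subseteq\mathcal R(\widetilde Z)\subseteq\mathcal B_{\sigma_-}$. Up to an error $\preceq\varepsilon$, the probability $\mathbb P(i\in\mathcal R(\widehat Z))$ therefore lies between the two numbers
$$\mathbb E[w(G');\,i\in\mathcal B_{\sigma_\pm}]=p_i(\sigma_\pm)\,\mathbb Ew.$$
The equality holds because $G'$ is independent of $G_i$. Now apply (16). ∎

### 3.3 Long Columns

Here we solve (3) directly. This also covers $m\asymp k$, where the window $\Delta$ is too wide.

*Proof of Theorem 3.3.* Take $a=\sqrt m$ and $\ell=\log N=o(k)$. With probability $1-O(N^{-2})$,
$$|G_j|=\sqrt k+O(\sqrt\ell),\qquad\langle G_j,h_j\rangle=O(\sqrt\ell),\qquad|\langle G_T,(Z_0)_T\rangle|\le C\sqrt\ell\,\|(Z_0)_T\|$$
for all $j$ and all sets $T=\{j:z_j\le t\}$, of which at most $n$ are non-empty. The subscript $T$ denotes restriction to these columns.

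Take any sequence of such realizations with $\widetilde Z\notin\{0,Z_0\}$. Put $\tilde\zeta=\tilde\sigma\sqrt k$ and $\tilde s=s_{\tilde\zeta}$. We claim that
$$\tilde\tau\le(1+o(1))\sqrt k,\qquad m=(1+o(1))\,\mu(\tilde\zeta)+o(k).\tag{17}$$

Let $\vartheta=\tilde\tau/\sqrt k$ and $r_j=(1+|y_j|^2/k)^{1/2}$, so that $\tilde s=\sum_j(1-1/r_j)$. Uniformly in $j$,
$$|Y_j|=(1+o(1))\sqrt k\,r_j,\qquad\langle G_j,Y_j\rangle/|Y_j|=\sqrt k\,(1/r_j+o(1)).$$
If $\vartheta$ is bounded, active columns therefore satisfy
$$\langle W_j,Q_j\rangle=k\vartheta\,(1/r_j-\vartheta+o(1)),\qquad|W_j|^2=k\,(1+\vartheta^2-2\vartheta/r_j+o(1)).\tag{18}$$
By (3), $m=\|G\|^2-\|Q\|^2$. Passing to subsequences, we may assume that $\vartheta\to\vartheta_\infty\in[0,\infty]$. For a small fixed $\delta>0$, let $T=\{j:|y_j|\le\delta\sqrt k\}$.

**Case 1: $\vartheta_\infty<1$.** All columns are active. The equation $\langle W,Q\rangle=0$ gives $\vartheta=1-\tilde s/n+o(1)$. Hence $m=N(1-\vartheta^2+o(1))=(1+o(1))\mu(\tilde\zeta)$.

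**Case 2: $\vartheta_\infty>1$.** For small $\delta$, the columns in $T$ are inactive. Their contribution to $\|G\|^2-\|Q\|^2$ is $-\|y_T\|^2-2\langle y_T,G_T\rangle\le C\ell$. Every other column contributes at most $-c\delta^2k$, and there is such a column because $\widetilde Z\ne0$. So $m<0$, and this case cannot occur.

**Case 3: $\vartheta_\infty=1$.** The columns outside $T$ are active. By (18) and (3),
$$\|W_{T^c}\|^2=(2+o(1))k\sum_{j\notin T}(1-1/r_j),\qquad\langle W_T,Q_T\rangle=-\langle W_{T^c},Q_{T^c}\rangle\le2k\tilde s.$$
Also $\|y_T\|^2=(2+O(\delta^2))k\sum_{j\in T}(1-1/r_j)$.

Put $X=Y-Q$, so that $W=X-y$. Then
$$\langle W_T,Q_T\rangle=\tilde\tau\sum_{j\in T}|X_j|+\langle y_T,X_T\rangle-\langle y_T,Y_T\rangle\ge\tfrac12\sqrt k\sum_{j\in T}|X_j|-2\|y_T\|^2-C\ell.$$
Thus $\sqrt k\sum_T|X_j|\le C(k\tilde s+\ell)$. Since $|X_j|\le2\delta\sqrt k$ on $T$, we get $\|X_T\|^2\le C\delta(k\tilde s+\ell)$. It follows that eventually
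$$|m-2k\tilde s|=\big|\|W\|^2-2k\tilde s\big|\le C\sqrt\delta\,(k\tilde s+\ell).$$
As $\delta$ is arbitrary, $m=(2+o(1))k\tilde s+o(k)$. Moreover, $m=\|G\|^2-\|Q\|^2=o(N)$, so $\tilde s=o(n)$. This proves (17).

Now let $\zeta=z_i\tan\alpha$. Then $\mu(\zeta)\ge k(1-\sin\alpha_0)$. As a function of $\zeta^{-2}$, $\mu$ is increasing and concave, and it vanishes at zero. By (17), eventually
$$\tilde\zeta^{-2}\ge(1+\epsilon/2)\zeta^{-2}\ \text{ in case (a)},\qquad\tilde\zeta^{-2}\le(1-\epsilon/2)\zeta^{-2}\ \text{ in case (b)}.$$
Uniformly in $j$,
$$\cot\omega(Y_j,h_j)=(1+o(1))\,z_j/\tilde\zeta+o(1),\qquad\text{while}\qquad z_i/\zeta=\cot\alpha\ge\cot\alpha_0.$$
This gives the required angles in both cases. In case (a), columns with $z_j\ge z_i$ have $r_j\ge1/\sin\alpha_0$, so they are active by (17). Both assertions thus hold for $\widetilde Z$. By (6), they hold for $\widehat Z$ with probability tending to one, except possibly on the event $\widehat Z=Z_0$.

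That event is harmless in case (a). For case (b), Jensen's inequality and $\mathbb E|g|\ge\sqrt{k-1}$ give
$$m^*\ge\min_\tau\big[s(k+\tau^2)+(n-s)(\sqrt{k-1}-\tau)_+^2\big]\ge(k-1)s(2-s/n)\ge(1-1/k)\mu(\zeta).$$
Lemma 3.5 then shows that $\mathbb P(\widehat Z=Z_0)\to0$. ∎

### 3.4 Energy Concentration

The notion of soft recovery in [7] also concerns magnitudes. We can control them in every column, on and off the support.

**Proposition 3.6.** *Let $t>0$, and suppose that*
$$C(k+\ell)\Big(\ell+\sum_j\min(1,z_j^2/t^2)\Big)\le m\le N/2.$$
*Then $\max_j|\widehat Z_j-z_jh_j|\le t$ with probability at least $1-\eta$.*

*Proof.* By (6), it suffices to prove the bound for $\widetilde Z\notin\{0,Z_0\}$ on the event of Lemma 3.4. By (12), $|R-m|,|D-m|\le m/100$ at $(\tilde\sigma,\tilde\tau)$. By Lemma 2.5, $\tilde\tau\ge\sqrt k/2$, and $\gamma=C\sqrt{k+\ell}$ bounds $\sqrt k$, $\tilde\tau$ and all $|G_j|$.

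Let $R^0,D^0$ be the contributions of a zero column. Since $\partial_xR_j=2A_j\in[0,2|y_j|^2]$ and $\partial_xD_j\ge0$,
$$R_j\le R^0+\min(|y_j|^2,k+\tilde\tau^2),\qquad D_j\ge D^0.$$
The mean excess of $|g|$ over any level is at most $\sqrt k$ (Appendix A.3). Hence
$$R^0=2\int_{\tilde\tau}^\infty\mathbb E(|g|-u)_+\,du\le2\sqrt k\,\mathbb E(|g|-\tilde\tau)_+\le4(D^0-R^0).$$
Summing over the columns gives
$$m/6\le R-\tfrac45D\le\sum_j\min(z_j^2/\tilde\sigma^2,\,2\gamma^2).$$
The assumption on $m$ now forces $2\gamma\tilde\sigma\le t$. Finally, $|\widetilde Z_j-z_jh_j|=\tilde\sigma|G_j-Q_j|\le2\gamma\tilde\sigma$. ∎

## A Appendix

### A.1 Proof of Lemma 2.1

Rotate $\mathbb R^m$ so that $\mathcal A(Z_0)$ is a positive multiple of the first basis vector. The first row $a_1$ then has a density and is independent of the remaining rows $\mathcal A'$, which annihilate $Z_0$. Up to a common factor, the solutions of $\mathcal P_{1,2}$ are the maximizers of $\langle a_1,\cdot\rangle$ on the $\ell_{1,2}$ unit ball of $\ker\mathcal A'$. A support function is differentiable almost everywhere, so the maximizer is almost surely unique.

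Now consider $\mathcal P_a$. Zero is feasible only if $\langle G,-Z_0\rangle\ge a\|Z_0\|$, and it is then the unique solution. This proves part 1. If $\|G\|<a$, only $Z_0$ is feasible, and part 2 holds with $\tau=0$.

If $\|G\|>a$, Slater's condition holds. At a non-zero solution the multiplier is positive. So the constraint is tight and
$$G=aU+\tau V,\qquad\tau>0,$$
where $U$ is a subgradient of $\|\cdot\|$ at $\widetilde Z-Z_0$ and $V$ is a subgradient of $\|\cdot\|_{1,2}$ at $\widetilde Z$.

For part 2, replace $\tau V$ by the projection of $G$ onto the ray through $V$, and use $\|V\|\ge1$. For part 3, put $\tilde\sigma=\|\widetilde Z-Z_0\|/a$. Then $Y=\widetilde Z/\tilde\sigma+\tau V$, which identifies $Q=\tau V$ and $W=aU$. Tightness gives $\langle W,Q\rangle=0$, and hence $\tau\le\|Q\|\le\|G\|$.

It remains to show uniqueness. The solutions form a convex subset of the boundary of a circular cone, so they lie on one ray $Z_0+\mathbb R_+U$. If they fill a segment, every column norm is affine on it. This forces $U_j$ to be parallel to $h_j$ for $j\in S$. At an interior point of the segment where column $j$ is non-zero, $V_j$ is parallel to $h_j$ too. Then so is $G_j$, which has probability zero because $k\ge2$. ∎

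### A.2 Proof of Lemma 2.2

**Bernoulli sums.** We have $|1-p_l+p_le^{it}|\le e^{-cp_l(1-p_l)t^2}$ for $|t|\le\pi$. Fourier inversion gives
$$|\partial\pi(p)/\partial p_l|\le C\int|t|\,e^{-c\Sigma^2(p)t^2}\,dt\le C/\Sigma^2(p).$$
If $\|p-p'\|_1\le\Sigma^2(p)/2$, then $\Sigma^2\ge\Sigma^2(p)/2$ on the segment from $p$ to $p'$, and we integrate along it. Otherwise the last claim of the lemma is trivial.

**Smooth objectives.** In both programs, replace the norm by a smooth coercive function $f$ with positive definite Hessian and minimum at $0$. Let
$$\Omega=\{u\in\mathbb S^{N-1}:\langle\nabla f(Z_0),u\rangle<0,\ u\ne-Z_0/\|Z_0\|\}.$$
For $u\in\Omega$, let $Z(u)=Z_0+\rho(u)u$ minimize $f$ on the line $Z_0+\mathbb Ru$. Then $\rho>0$, and $v(u)=\nabla f/\|\nabla f\|$, evaluated at $Z(u)$, is a smooth unit vector field orthogonal to $u$.

Let $H$ be the Hessian at $Z(u)$, and put $T=\{u,v\}^\perp$. Differentiating $\langle\nabla f(Z(u)),u\rangle=0$ shows that the differential $dv$ acts on $T$ as the positive semidefinite map
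$$\mathsf S=\frac{\rho}{\|\nabla f\|}\,\Pi_T\Big(H-\frac{Huu^*H}{\langle Hu,u\rangle}\Big)\Pi_T.\tag{19}$$
Also $\langle dv(v),u\rangle=-1$. Write $e_l(\mathsf S)$ for the elementary symmetric functions of the $N-2$ eigenvalues of $\mathsf S$ on $T$. Let $\varphi$ be continuous, with compact support avoiding $0$ and $Z_0$.

By the optimality conditions, $\widetilde Z=Z(u)$ exactly when $G=au+bv(u)$ for some $b>0$. The map $(u,b)\mapsto au+bv(u)$ is therefore injective, and its Jacobian is $b\det(aI_T+b\mathsf S)$. Hence
$$\mathbb E\varphi(\widetilde Z)=\frac{e^{-a^2/2}}{(2\pi)^{N/2}}\int_\Omega\int_0^\infty\varphi(Z(u))\sum_{l=1}^{N-1}a^{l-1}b^{N-l}e_{N-l-1}(\mathsf S)\,e^{-b^2/2}\,db\,du.\tag{20}$$

Next, $E=\ker\mathcal A$ is uniform among the subspaces of dimension $N-m$. We have $\widehat Z=Z(u)$ exactly when $E=\mathbb Ru\oplus F$ for an $(N-m-1)$-dimensional subspace $F\subseteq T$. The map $(u,F)\mapsto E$ is injective, between manifolds of the same dimension $m(N-m)$.

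To compute its Jacobian, identify the tangent space at $E$ with $\operatorname{Hom}(E,E^\perp)$. Variations of $F$ map isometrically onto $\operatorname{Hom}(F,T\ominus F)$. Modulo this subspace, a variation $\xi\in u^\perp=E^\perp\oplus F$ of $u$ maps to $(\Pi_{E^\perp}\xi,\,-\Pi_F\,dv(\xi))$. This map is block triangular, so the Jacobian is $\det(\Pi_F\mathsf S|_F)$. By the Cauchy–Binet formula, its average over $F$ is a constant times $e_{N-m-1}(\mathsf S)$. The area formula gives
$$\mathbb E\varphi(\widehat Z)=c_{m,N}\int_\Omega\varphi(Z(u))\,e_{N-m-1}(\mathsf S)\,du,\tag{21}$$
where $c_{m,N}$ does not depend on $f$.

To find the constant, take $f=\|\cdot\|^2$. Then $\widehat Z\notin\{0,Z_0\}$ almost surely, and $\mathsf S=\cot\phi\cdot I_T$, where $\phi$ is the angle between $u$ and $-Z_0$. So
$$c_{m,N}^{-1}=\binom{N-2}{m-1}|\mathbb S^{N-2}|\int_0^{\pi/2}\sin^{m-1}\phi\,\cos^{N-m-1}\phi\,d\phi=\frac{\pi^{N/2}}{\Gamma(\frac{m+1}2)\Gamma(\frac{N-m+1}2)},$$
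by the duplication formula. After integration over $b$, the $l$-th term of (20) equals $q_l(a)\,\mathbb E\varphi(\widehat Z^{(l)})$. This proves (4) for smooth $f$.

Extend $\mathsf S$ by zero on $T^\perp$, and let $p^f$ list the eigenvalues of $(I+\frac ba\mathsf S)^{-1}$. The ratio of the $m$-th summand in (20) to the whole sum is $\pi(p^f)$. Thus
$$q_m(a)\,\mathbb E\varphi(\widehat Z)=\mathbb E\big[\varphi(\widetilde Z)\,\pi(p^f)\big].\tag{22}$$

**Passing to the limit.** Take $f_\epsilon(Z)=\sum_j(|Z_j|^2+\epsilon^2)^{1/2}$ and let $\epsilon\to0$. By uniform convergence and Lemma 2.1, the minimizers of both programs converge almost surely. Dominated convergence gives (4).

Suppose that $\widetilde Z\notin\{0,Z_0\}$. For the smoothed problem, put $\sigma_\epsilon=\rho/a$ and $\tau_\epsilon=b/\|\nabla f_\epsilon\|$. Then $\sigma_\epsilon\to\tilde\sigma$ and $\tau_\epsilon\nabla f_\epsilon=G-au\to Q$. Looking at an active column gives $\tau_\epsilon\to\tilde\tau$.

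The $j$-th block of $H$ is
$$\frac{I-(\nabla f_\epsilon)_j(\nabla f_\epsilon)_j^*}{(|Z_j|^2+\epsilon^2)^{1/2}}.$$
If $|Y_j|>\tilde\tau$, it tends to $\Pi_{Y_j^\perp}/|\widetilde Z_j|$. If $|Y_j|<\tilde\tau$, all its eigenvalues tend to infinity. In both cases, the $j$-th block of $(I+\sigma_\epsilon\tau_\epsilon H)^{-1}$ tends to $I-K_j$.

By (19), $\frac ba\mathsf S-\sigma_\epsilon\tau_\epsilon H$ has rank at most $5$. So $(I+\frac ba\mathsf S)^{-1}$ and $(I+\sigma_\epsilon\tau_\epsilon H)^{-1}$ differ by at most $5$ in nuclear norm. Lidskii's inequality for the ordered eigenvalues gives
$$\limsup_{\epsilon\to0}\|p^{f_\epsilon}-p(G)\|_1\le5+k\beta(G).$$
Insert the Lipschitz bound for $\pi(\cdot)$ into (22), pass to the limit, and take the supremum over $|\varphi|\le1$. This proves (5). ∎

### A.3 Proof of Lemma 2.3

Formula (9) gives the bounds on $D_j=k-L_j$. Differentiating it gives $-\partial_\tau\nu_j\le\Lambda_j$. The upper bounds on $A_j$ follow from $K_jy_j=-K_jW_j$ and $0\le K_j\le I$.

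Let $J$ be Poisson with mean $|y_j|^2/2$. The non-central $\chi^2$ law satisfies $1-\nu_j=\mathbb EF_{k+2J}(\tau^2)$. Differentiating in $|y_j|$ gives
$$B_j=\mathbb E\big[2J\,F_{k+2J}(\tau^2)\big]=|y_j|^2\,\mathbb EF_{k+2+2J}(\tau^2).$$
So $0\le B_j\le|y_j|^2(1-\nu_j)\le A_j$, and $B_j>0$ on $S$. The power series of the incomplete gamma function shows that $F_{d+2}(t)\le tF_d(t)/(d+2)$. Consequently,
$$B_j\le\tau^2F_k(\tau^2).\tag{23}$$

Let $e(\tau)=\mathbb E\big[|g|-\tau\ \big|\ |g|>\tau\big]$ be the mean excess. The density of $|g|$ is log-concave, so $e$ is non-increasing, and $e\le e(0)\le\sqrt k$. Since $\nu_j\ge\mathbb P(|g|>\tau)$, the mean of $|G_j|$ given that column $j$ is active is at most $\tau+e(\tau)$. Therefore
$$\Lambda_j=\mathbb E\big[\langle G_j,Y_j/|Y_j|\rangle;\,|Y_j|>\tau\big]\le(\tau+e(\tau))\,\nu_j.\tag{24}$$
This completes parts 1 and 2.

For part 3, define $\tau_0$ by $F_k(\tau_0^2)=0.4$. Then $\tau_0^2\ge-2\log0.6>1$. Let $\xi$ be standard normal, and let $t_0=-0.2533\ldots$ be its $0.4$-quantile. Gaussian isoperimetry gives $\mathbb P(|g|>\tau_0+t)\le\mathbb P(\xi>t_0+t)$ for $t\geq0$. Hence
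$$e(\tau_0)\le\mathbb E[\xi-t_0\mid\xi>t_0]=0.897\ldots<0.9\,\tau_0.$$
For $\tau\ge\tau_0$, the claim follows from (24).

For $\tau\le\tau_0$, we have $\nu\ge0.6n$. Then (23) gives $B\le\frac23\tau^2\nu$, and $P\le n\tau^2$ gives $P/10\le\frac16\tau^2\nu$. By (8), $\Lambda\le\frac{11}6\tau\nu$. ∎

### A.4 Proof of Lemma 3.4

The bounds on $G$ are standard. Fix $(\sigma,\tau)$. The map $G\mapsto W$ is $1$-Lipschitz, so Gaussian concentration gives the estimate for $\|W\|$.

The gradient of $X=\langle G,W\rangle$ has columns $W_j+(I-K_j)G_j$. Its norm is at most $\|W\|+\sqrt{\nu_G}\max_j|G_j|$. The variable $\nu_G$ is a sum of independent indicators with mean $\nu\le D$, so its $L^p$-norm is at most $C(D+p)$. For $p\ge\max(2,\log n)$, the Maurey–Pisier inequality [14] and the Cauchy–Schwarz inequality give
$$\|X-\mathbb EX\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla X\|\,\big\|_{L^p}\le C\sqrt p\,\big(\sqrt R+\sqrt{(k+p)(D+p)}\big).$$
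Take $p$ to be a large multiple of $\ell$. Both estimates then hold simultaneously at any $e^{O(\ell)}$ prescribed parameter values, with the required probability.

Let $\Xi=e^{C_1\ell}$ with $C_1$ large. Use the grid
$$\tau\in\Xi^{-1}\mathbb Z,\qquad1/\sigma\in\{l/(\Xi z_j):j\in S,\ l\in\mathbb Z,\ 0\le l\le\Xi^2+1\},$$
which has $e^{O(\ell)}$ points in the relevant range. Round $\tau$ and $1/\sigma$ down to the grid. For each $j$, either $|y_j|$ moves by at most $1/\Xi$, or it is at least $\Xi$ both before and after rounding. In the second case, use
$$|Q_j-\tau h_j|\le4\tau|G_j|/|y_j|,\qquad\text{valid for }|y_j|\ge2\tau.$$
So $W$ moves by at most $(2\sqrt n+8\tau\|G\|)/\Xi$, for every $G$. Also $\|W\|\le\|G\|+\tau\sqrt n$. Rounding therefore changes $\sqrt R$ and $D$ by at most one. When $\|G\|\le C\sqrt{N+\ell}$, the same holds for $\|W\|$ and $\langle G,W\rangle$. The estimates thus extend from the grid to all parameters. ∎
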